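# A Rounding Algorithm for Max k-Cut with Terminals on Hypergraphs, Nearly Optimal for Large k under Unique Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The max k-cut, max multiway cut and max Steiner k-cut problems ask for a partition of a weighted hypergraph into $k$ parts that maximizes the weight of the hyperedges meeting more than one part. In the last two problems every part must also receive a terminal. Samei and Solis-Oba obtained the ratio $1-\frac1k$ for all three. We give a randomized polynomial time algorithm whose expected ratio, for all three problems, for hypergraphs of any rank and for all sufficiently large $k$, is at least
$$1-\frac1k+\frac{\frac53\ln k-\frac5{12}\ln\frac{16}5}{k^2}-O(k^{-2-c}),$$
where $c>0$ is an absolute constant. Assuming the Unique Games Conjecture, we show that this is optimal up to $O(k^{-2-c})$, already for rank 4. For rank 3 we prove the same two statements with $\frac56\ln\frac{27}{20}$ in place of $\frac5{12}\ln\frac{16}5$. On graphs, for large $k$, the algorithm handles terminals at a loss of only $O(k^{-2-c})$ from the Frieze–Jerrum ratio. With other parameters it exceeds $1-\frac1k$ on hypergraphs for every $k\ge2$.

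## 1 INTRODUCTION

Let $H=(V,E)$ be a hypergraph whose hyperedges have non-negative rational weights $w(e)$. Its rank is the largest size of a hyperedge. A partition of $V$ *cuts* a hyperedge if no single part contains it. We look for a partition into $k\ge2$ parts that cuts as much weight as possible, under one of the following constraints.

- Max k-cut: no part is empty.
- Max multiway cut: $k$ given terminals lie in $k$ different parts.
- Max Steiner k-cut: every part meets a given set $T$ of at least $k$ terminals.

Samei and Solis-Oba (2018, Theorem 1) showed that local search has ratio $1-\frac1k$ for these three problems. We improve this ratio and, for large $k$, find how far it can be improved. Let $M_k$ be the expected maximum of $k$ independent standard normal variables, so that $M_k^2\sim2\ln k$, and put
$$A_2=M_k^2,\qquad A_3=\tfrac53\ln k-\tfrac56\ln\tfrac{27}{20},\qquad A_4=\tfrac53\ln k-\tfrac5{12}\ln\tfrac{16}{5}.$$

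For large $k$, our algorithm has expected ratio at least $1-\frac1k+\frac{A}{k^2}-O(k^{-2-c})$ for each of the three problems. Here $A=A_2$ on graphs (Theorem 1), $A=A_3$ for rank 3, and $A=A_4$ for arbitrary rank (Theorem 2). The running time is polynomial even when $k$ and the rank are part of the input. Under the Unique Games Conjecture, the bounds with $A_3$ and $A_4$ are optimal up to $O(k^{-2-c})$ (Theorem 3). Thus, for large $k$ and under the conjecture, rank 3 is harder than rank 2 and rank 4 is harder than rank 3. To the stated precision, larger hyperedges and terminals cost nothing more.

For every $k\ge2$ we also obtain the ratio $1-\frac1k+c'\frac{\ln k}{k^2}$ with an absolute constant $c'>0$ (Corollary 1). We do not compute $c$, $c'$ or the point at which $k$ becomes large, and we claim no numerical record for any particular small $k$.

The algorithm has two main ingredients. To handle terminals, we assign $k$ random terminals to different parts and let each vertex follow one of them with a small probability. This makes some adjacent vertices more likely to share a part, and we cancel the effect with an extra negative correlation in the Gaussian rounding. To handle hyperedges, each vertex chooses a part whose Gaussian score lies in a narrow window, which need not be the part with the highest score. The hardness proof shows that such a window is nearly the best possible choice.

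**Related Work:** For graphs without terminals, Frieze and Jerrum (1997) extended the method of Goemans and Williamson (1995) and obtained the ratio $1-\frac1k+(2+o(1))\frac{\ln k}{k^2}$. Khot et al. (2007) showed that the constant 2 is optimal under the Unique Games Conjecture of Khot (2002). Heilman (2026) proved exact optimality for $k=3$ under the same conjecture, and García-Soriano and Miyauchi (2026) refined the analysis of the Frieze–Jerrum ratio. A recent preprint (OpenAI, 2026) gives a proof of the conjecture. We keep the conjecture as an explicit hypothesis.

For graphs with terminals, Liu et al. (2006) obtained $1-\frac1k$. Håstad (2008) showed that constraints on two variables always allow some gain over a random assignment; for inequality constraints his gain is $\Omega(1/(k^3\log k))$.

For hypergraphs and $k=2$, Andersson and Engebretsen (1998) obtained 0.72 and Zhang et al. (2004) obtained 0.7499. We do not improve these results. Brakensiek et al. (2021) showed, for Boolean not-all-equal constraints, that a mixture of sizes can be harder than each size alone. For general $k$, the best published explicit ratio that we know of for our three problems on hypergraphs is that of Samei and Solis-Oba, which improved on Zhu and Guo (2011). The theorem of Raghavendra (2008) gives an optimal algorithm under the conjecture for fixed $k$ and bounded rank, but it does not evaluate the ratio.

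Several of our tools are borrowed. The constraint $Y\succeq J/k$ and the Hermite expansion are due to Frieze and Jerrum. Local distributions are used as in Raghavendra (2008), and centered vectors as in Raghavendra and Tan (2012). Choosing from a list of labels with large Gaussian scores appears in Charikar et al. (2006) and Kindler et al. (2016). Our reduction follows the scheme of Khot et al. (2007), with a replacement argument in the style of Mossel (2010).

## 2 THE ROUNDING ALGORITHM

Max k-cut is the case $T=V$ of max Steiner k-cut, and max multiway cut is the case $|T|=k$. So we only treat max Steiner k-cut. We discard hyperedges of size one and call the parts *colours*. We write $J$ for an all-ones matrix, $\mathbf 1$ for an all-ones vector and $Y[e]$ for the principal submatrix of $Y$ indexed by $e$. Constants in $O(\cdot)$ are absolute unless we say otherwise.

The *matrix of a partition* has entry 1 for two elements of the same block and entry 0 otherwise. Let $\mathcal P_r$ be the convex hull of the matrices of the partitions of an $r$-set into at least two blocks. Our relaxation has a symmetric matrix $Y\in\mathbb R^{V\times V}$, a matrix $X\in\mathbb R^{V\times T}$ with rows $x_v$, and numbers $z_e\in[0,1]$. It maximizes $\sum_e w(e)z_e$ subject to
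$$Y_{vv}=1,\qquad 0\le Y_{uv}\le1,\qquad Y\succeq J/k,\qquad Y\succeq XX^{\top},\tag{1}$$
$$0\le x_{vt}\le Y_{vt},\qquad \sum_{t\in T}x_{vt}=1,\tag{2}$$
$$Y[e]\in(1-z_e)J+z_e\mathcal P_{|e|}\qquad\text{whenever }|e|\le7.\tag{3}$$

To see that this is a relaxation, take a feasible partition and select one terminal in each part. Let $Y$ be the matrix of the partition, let $x_v$ indicate the terminal selected in the part of $v$, and let $z_e$ indicate that $e$ is cut. Then $Y=XX^\top$, and $Y\succeq J/k$ by the Cauchy–Schwarz inequality. The other constraints are immediate.

A *rule* is a measurable map $f$ from $\mathbb R^k$ to probability vectors on $[k]=\{1,\dots,k\}$ that commutes with permutations of the coordinates. The algorithm uses a rule $f$ and positive numbers $\eta,\lambda,\delta$ with $\eta+\lambda\le1$ and $\delta\le\frac14$.

**Algorithm** Anchored Rounding$(H,w,k,T)$
**Input:** A weighted hypergraph $H$, an integer $k$ and terminals $T$.
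**Output:** A $k$-colouring of $V$ in which every colour appears on $T$.

1. Solve the relaxation. Form the matrix $\eta(Y-J/k)+\lambda(Y-XX^\top)$ and raise its diagonal entries to 1. Call the result $R$.
2. Draw $k$ independent vectors from $N(0,R)$, and let $g_v\in\mathbb R^k$ consist of their coordinates at $v$. Independently for each $v$, draw a *tentative colour* from $f(g_v)$.
3. Choose a uniformly random sequence of $k$ distinct terminals, the *anchors*. Give colour $i$ to the $i$-th anchor.
4. Independently for each $v$, draw a *leader* from the distribution $x_v$, and declare $v$ *active* with probability $\delta$.
5. A non-anchor that is active and whose leader is an anchor takes the colour of its leader. Every other non-anchor keeps its tentative colour.

The matrix $R$ is positive semidefinite by (1), and the anchors make the output feasible. We call a vertex *free* if it is a non-anchor that keeps its tentative colour under Step 5, and *tied* otherwise. Which vertices are free is independent of Step 2.

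The constraint $Y\succeq XX^\top$ is a linear matrix inequality by the Schur complement, and (3) needs a bounded number of variables per hyperedge. There is a strictly feasible point with $Y=\frac14I+\frac34J$ and $x_{vt}=1/|T|$. Hence the algorithm runs in polynomial time for the rules used below. As usual we ignore numerical errors, which can be made exponentially small. To prove an expected ratio $\alpha$, it suffices to show that each $e$ is cut with probability at least $\alpha z_e$.

## 3 MAX MULTIWAY CUT AND MAX STEINER K-CUT PROBLEMS ON GRAPHS

In this section we bound the probability that two vertices are separated. The bound holds for every rule and is used again in Section 4.

**Tentative colours.** Let $g,g'$ be standard Gaussian vectors in $\mathbb R^k$ with correlation $\rho$ in each coordinate. Put
$$\psi(\rho)=\mathbb E\langle f(g),f(g')\rangle,\qquad M=\mathbb E\langle f(g),g\rangle.$$
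Distinct vertices $u,v$ get the same tentative colour with probability $\psi(R_{uv})$. The Hermite expansion gives $\psi(\rho)=\sum_{d\ge0}a_d\rho^d$, where $a_d=\sum_i\|f_i^{=d}\|_2^2$ and $f_i^{=d}$ is the part of $f_i$ of degree $d$. Moreover $\sum_da_d=\mathbb E|f|^2\le1$.

By symmetry $\mathbb Ef_i=1/k$ and $\mathbb E[f_ig_i]=M/k$. Since $\sum_if_i=1$, we have $\mathbb E[f_ig_j]=-M/(k(k-1))$ for $i\ne j$. Therefore
$$a_0=\frac1k,\qquad a:=a_1=\frac{M^2}{k-1}.$$
A Gaussian polynomial $P$ of degree 2 satisfies $\|P\|_4\le3\|P\|_2$ (O'Donnell, 2014). So Hölder's inequality gives $\|f_i^{=2}\|_2\le3\|f_i\|_{4/3}\le3k^{-3/4}$, and $a_2\le9k^{-1/2}$. It follows that $\psi(\rho)\le\frac1k+\rho$ for $\rho\ge0$, and that
$$\psi(\rho)\le\frac1k+a\rho+\beta\rho^2\qquad\text{for }-\Big(\frac\eta k+\lambda\Big)\le\rho\le0.\tag{4}$$
We can always take $\beta=1$, and we can take $\beta=10k^{-1/2}$ if $\eta/k+\lambda\le k^{-1/4}$.

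Define
$$\gamma=\frac{a\eta}k-\frac{2\beta\eta^2}{k^2},\qquad\Gamma=(1-2\delta)\gamma-\frac{2k\gamma^2}{\delta},$$
and assume that
$$\eta+\lambda+2\delta\le1-\frac1k,\qquad\lambda(a-2\beta\lambda)\ge2\delta^2,\qquad\Gamma\ge0.\tag{5}$$
The last condition implies $\gamma\ge0$.

Fix $u\ne v$ and write $y=Y_{uv}$, $\omega=\langle x_u,x_v\rangle\in[0,1]$ and $b=\eta/k+\lambda\omega$. Then $R_{uv}=(\eta+\lambda)y-b$. Treating the two signs of $R_{uv}$ separately and using $a\le1$, we get $\psi(R_{uv})-\frac1k\le(\eta+\lambda)y-ab+\beta b^2$. Since $b^2\le2\eta^2/k^2+2\lambda^2\omega$, condition (5) yields
$$\psi(R_{uv})-\frac1k\le(\eta+\lambda)y-\gamma-2\delta^2\omega.\tag{6}$$

**The effect of the terminals.** Let $P_0$ be the probability that $u$ and $v$ are both free, $P_2$ the probability that both are tied, and $P_=$ the probability that both are tied and have the same colour. If exactly one is free, their colours agree with probability $1/k$. Hence
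$$\Pr[u,v\text{ get the same colour}]=\frac1k+P_0\Big(\psi(R_{uv})-\frac1k\Big)-\frac{P_2}k+P_=.\tag{7}$$
Let $h$ be the probability that at least one of $u,v$ is an anchor. We claim that
$$P_0\ge(1-h)(1-2\delta),\qquad P_=\le2\delta y+(1-h)\delta^2\omega,\qquad P_2\ge\frac{\delta h^2}8.\tag{8}$$

The first bound holds because inactive non-anchors are free.

For the second, suppose that $u$ is an anchor. Then $v$ can be tied with the same colour only if it is active with leader $u$. By (2) this has probability $\delta x_{vu}\le\delta y$. The same holds with $u$ and $v$ exchanged. If neither is an anchor, both must be active with the same leader, which has probability $\delta^2\omega$.

For the third, we may assume that $h>0$ and $u\in T$. Put $p=k/|T|$, so that $h\le2p$. Given that $u$ is an anchor, the leader of $v$ is an anchor with probability at least $(k-1)/(|T|-1)\ge p/2$. If $v$ is also active, then it is tied. Thus $P_2\ge\delta p^2/2\ge\delta h^2/8$.

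Substitute (6) and (8) into (7). The terms in $\omega$ have a non-positive sum, because $2(1-2\delta)\ge1$. So (7) is at most
$$\frac1k+(\eta+\lambda+2\delta)y-(1-2\delta)\gamma+\Big(h\gamma-\frac{\delta h^2}{8k}\Big).$$
The last bracket is at most $2k\gamma^2/\delta$ for every $h$. For an edge $e=\{u,v\}$, constraint (3) says that $z_e=1-y$. Using (5) once more,
$$\Pr[e\text{ is cut}]\ge1-\frac1k+\Gamma-\Big(1-\frac1k\Big)y\ge\Big(1-\frac1k+\Gamma\Big)z_e.\tag{9}$$

**Parameters for large $k$.** Take
$$\eta=1-k^{-1/2},\qquad\lambda=k^{-3/4},\qquad\delta=k^{-7/8},\qquad\beta=10k^{-1/2}.\tag{10}$$
Suppose that $\ln k\le M^2\le2\ln k$. Then $\gamma=M^2/k^2-O(k^{-5/2}\ln k)$, and
$$\Gamma=\frac{M^2}{k^2}-O(k^{-17/8}\ln^2k).\tag{11}$$
Also $\lambda(a-2\beta\lambda)\ge(1-o(1))k^{-7/4}\ln k$, while $2\delta^2=2k^{-7/4}$. So (5) holds for large $k$.

For graphs we use the *maximum rule*, which selects a largest coordinate and has $M=M_k$. The Frieze–Jerrum ratio is at most $1-\psi(-\frac1{k-1})$ for this rule. By the Hermite expansion, this is at most $1-\frac1k+M_k^2/k^2+O(k^{-3}\ln k)$. We have proved the following.

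**THEOREM 1.** *For all sufficiently large $k$, the max multiway cut and max Steiner k-cut problems on graphs have a randomized polynomial time algorithm with expected ratio at least $1-\frac1k+\frac{A_2}{k^2}-O(k^{-17/8}\ln^2k)$. This is at least the Frieze–Jerrum ratio minus $O(k^{-17/8}\ln^2k)$.*

## 4 MAX K-CUT, MAX MULTIWAY CUT, AND MAX STEINER K-CUT PROBLEMS ON HYPERGRAPHS

We keep the parameters (10) and change the rule. We first locate the point of $\mathcal P_r$ that is worst for the rounding.

**The polytope $\mathcal P_r$.** For $3\le r\le7$ put
$$\kappa_r=\frac{r^2}{r^2-2r+2},\qquad\Sigma_r=\frac2rI+\Big(1-\frac2r\Big)J.$$
The matrix $\Sigma_r$ is the average of the matrices of the $r$ partitions that split off a single element. For $S\in\mathcal P_r$ define
$$d=r^2-2r+2-\mathbf 1^\top S\mathbf 1,\qquad\zeta=S\mathbf 1-\frac{\mathbf 1^\top S\mathbf 1}r\mathbf 1,\qquad\Delta=d+|\zeta|^2.$$

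Write $S$ as a convex combination of matrices of partitions with at least two blocks. The sum of the squared block sizes is $r^2-2r+2$ if a single element is split off from the rest, and is a smaller integer otherwise. So $d\ge0$, and the other partitions have total weight at most $d$. If $\theta_i$ is the weight of the partition that splits off $i$, then row $i$ of $S$ has sum $r-1-(r-2)\theta_i+O(d)$. Hence $\theta_i=1/r+O(d+|\zeta|)$. As $d$ is bounded,
$$\|S-\Sigma_r\|^2=O(\Delta).\tag{12}$$

The vector $p=\mathbf 1/r-\zeta/r^2$ is a probability vector, since $\zeta\perp\mathbf 1$ and $|\zeta_i|\le r$. From $\mathbf 1^\top S\zeta=|\zeta|^2$ and $\zeta^\top S\zeta\le r|\zeta|^2$ we obtain
$$p^\top Sp\le\frac1{\kappa_r}-\frac d{r^2}-\frac{|\zeta|^2}{r^3}\le\frac1{\kappa_r+\Delta/r^3}.\tag{13}$$

Now let $r\in\{3,4\}$. The least eigenvalue of $\Sigma_r$ is at least $\frac12$. By (12) there is an absolute constant $\Delta_0\in(0,1]$ such that $S\succeq\frac14I$ whenever $\Delta\le\Delta_0$. In that case
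$$\mathbf 1^\top S^{-1}\mathbf 1\ge\kappa_r+\frac\Delta{r^3},\qquad\ln\det S=\ln\det\Sigma_r+O(\Delta).\tag{14}$$
The first bound follows from (13) and the Cauchy–Schwarz inequality. For the second, expand $\ln\det$ around $\Sigma_r$. The remainder is $O(\Delta)$ by (12). The linear term $\operatorname{tr}(\Sigma_r^{-1}(S-\Sigma_r))$ is $O(d)$, because $\Sigma_r^{-1}$ is a combination of $I$ and $J$, and $S-\Sigma_r$ has zero diagonal and entries summing to $-d$.

We have $\kappa_3=\frac95$, $\kappa_4=\frac85$, $\det\Sigma_3=\frac{20}{27}$ and $\det\Sigma_4=\frac5{16}$. So for $r\in\{3,4\}$,
$$r+5\kappa_r=12,\qquad\frac{r-\kappa_r}2=\frac35(r-2),\qquad(\det\Sigma_r)^{-1/2}e^{\frac35(r-2)A_r}=k^{r-2}.\tag{15}$$
Note that $A_4<A_3$.

**The window rule.** Let $A=A_3$ if $H$ has rank at most 3, and $A=A_4$ otherwise. Put
$$c_0=\Delta_0/400,\qquad\varepsilon=k^{-c_0},\qquad m=(A-\sqrt\varepsilon)^{1/2}.$$
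Given $g\in\mathbb R^k$, form the list $L(g)=\{i:m\le g_i\le m+\varepsilon\}$. Let $f(g)$ be uniform on $L(g)$, or uniform on $[k]$ if the list is empty.

Let $\varphi$ be the standard normal density, so that $\varphi(m)=\Theta(k^{-5/6})$. The size of the list is binomial with mean
$$s=(1-O(\varepsilon m))\,k\varepsilon\varphi(m)=\Theta(k^{1/6-c_0}).$$
By the Chernoff bound, $|L(g)|\ge(1-\varepsilon)s\ge k^{0.16}$ except with probability at most $e^{-\varepsilon^2s/2}\le k^{-3}$. An empty list contributes $O(k^{-3/2})$ to $M$ by the Cauchy–Schwarz inequality. Thus $M=m+O(\varepsilon)$, and (11) gives
$$\Gamma=\frac A{k^2}-O(k^{-2-c_0/2}).\tag{16}$$
Put $\alpha=1-\frac1k+\Gamma$. Hyperedges of size 2 are covered by (9).

**Passing to tentative colours.** Let $|e|\ge3$, and choose $e'\subseteq e$ of size $r=\min(|e|,8)$. Let $B$ be the probability that all vertices of $e'$ have the same tentative colour. If their lists all have size at least $(1-\varepsilon)s$, each vertex picks any given colour with conditional probability at most $1/((1-\varepsilon)s)$. This gives
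$$B\le8k^{-3}+k^{-0.16(r-1)}.\tag{17}$$
Summing over the colours that lie in all the lists also gives
$$B\le8k^{-3}+(1+O(\varepsilon m))\,k^{1-r}\,\frac{\Pr\big[\xi\in[m,m+\varepsilon]^r\big]}{(\varepsilon\varphi(m))^r},\qquad\xi\sim N(0,R[e']).\tag{18}$$

Condition on the unordered set of anchors, the leaders and the active vertices. The colour of any tied vertex is then uniform and independent of Step 2. There are four ways in which $e'$ can be monochromatic.

- All vertices are free. This contributes at most $B$.
- At least two are free and at least one is tied. Two tentative colours agree with probability $O(k^{-0.16})$, as in (17), so this contributes $O(k^{-1.16})$.
- Exactly one is free. A monochromatic set contains at most one anchor, so some vertex of $e'$ is active. This contributes at most $8\delta/k$.
- None is free. Then two vertices are active, which contributes at most $28\delta^2$.

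Therefore
$$\Pr[e\text{ is not cut}]\le B+O(k^{-1.16}).\tag{19}$$

If $|e|\ge8$, then (17) and (19) show that $e$ is uncut with probability $o(1/k)$, which is at most $1-\alpha$. If $z_e\le1-k^{-1/10}$, they show that $e$ is uncut with probability at most $1-z_e$. In both cases $e$ is cut with probability at least $\alpha z_e$.

We are left with $e=e'$, $3\le r\le7$ and $z_e>1-k^{-1/10}$. By (3) and (10), there is $S\in\mathcal P_r$ with
$$R[e]=S+O(k^{-1/10})\quad\text{entrywise}.\tag{20}$$

**Matrices away from the worst case.** Suppose that (13) gives $p^\top Sp\le1/\kappa$ for an absolute constant $\kappa$. The event in (18) implies $p^\top\xi\ge m$, and $p^\top\xi$ has variance at most $1/\kappa+O(k^{-1/10})$. So the event has probability $O(e^{-\kappa m^2/2})=O(k^{-5\kappa/6})$, and
$$B=O\big(k^{-3}+k^{1-(r+5\kappa)/6+rc_0}\big).$$
For $r=5,6,7$ take $\kappa=\kappa_r$, which satisfies $r+5\kappa_r\ge12+\frac13$. For $r=3,4$ and $\Delta>\Delta_0$ take $\kappa=\kappa_r+\Delta_0/64$ and use (15). By the choice of $c_0$, in both cases $B=o(1/k)$. Then (19) shows that $e$ is cut with probability at least $\alpha$.

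**Matrices near the worst case.** Finally let $r\in\{3,4\}$ and $\Delta\le\Delta_0$. We bound the fraction in (18) by the maximum density of $\xi$ on the cube, divided by $\varphi(m)^r$. By (20) and $S\succeq\frac14I$, the logarithm of this bound is
$$-\frac12\ln\det S+\frac{m^2}2\big(r-\mathbf 1^\top S^{-1}\mathbf 1\big)+O(\varepsilon\ln k).$$
By (14) this is at most
$$-\frac12\ln\det\Sigma_r+\frac{m^2}2(r-\kappa_r)+\Delta\Big(O(1)-\frac{m^2}{2r^3}\Big)+O(\varepsilon\ln k).$$
The coefficient of $\Delta$ is negative for large $k$. Since $m^2\le A_r-\sqrt\varepsilon$, (15) and (18) give
$$B\le8k^{-3}+\frac1k\exp\Big(-\frac35\sqrt\varepsilon+O(\varepsilon\ln k)\Big)\le\frac1k\Big(1-\frac{\sqrt\varepsilon}2\Big).$$
By (19), $e$ is uncut with probability at most $\frac1k(1-\frac13\sqrt\varepsilon)\le\frac1k-\Gamma=1-\alpha$.

This covers every hyperedge. With (16) and $c=c_0/2$, we obtain our main result.

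**THEOREM 2.** *There is an absolute constant $c>0$ such that, for all sufficiently large $k$, the max k-cut, max multiway cut and max Steiner k-cut problems on hypergraphs of arbitrary rank have a randomized polynomial time algorithm with expected ratio at least*
$$1-\frac1k+\frac{A_4}{k^2}-O(k^{-2-c}).$$
*On hypergraphs of rank at most 3 the same holds with $A_3$ in place of $A_4$.*

**Corollary 1.** *There is an absolute constant $c'>0$ such that, for every $k\ge2$, the three problems on hypergraphs of arbitrary rank have a randomized polynomial time algorithm with expected ratio at least $1-\frac1k+c'\frac{\ln k}{k^2}$.*

*Proof.* Theorem 2 covers all but finitely many $k$, so it suffices to exceed $1-\frac1k$ for each fixed $k$. Use the maximum rule with $\beta=1$, $\eta=\lambda=\theta^3$ and $\delta=\theta^2$, and let $\theta\to0$. Since $a>0$, we have $\Gamma=(1+o(1))a\theta^3/k>0$, and (5) holds for small $\theta$. So (9) covers hyperedges of size 2.

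Take three vertices of a larger hyperedge. With probability $1-o(1)$ none is active. Their submatrix of $R$ tends to $I$, so their tentative colours tend in total variation to independent uniform colours, uniformly over all instances. At most one of them can be an anchor if they get the same colour. Hence they get the same colour with probability at most $1/k^2+o(1)$, which is less than $\frac1k-\Gamma$. □

## 5 HARDNESS OF THE THREE PROBLEMS

Notation in this section is local, except for $A_r$ and $\Sigma_r$.

A unique game is a bipartite multigraph whose edges $(u,v)$ carry permutations $\pi$ of $[n]$. A labelling of the vertices by $[n]$ satisfies an edge if $\pi$ maps the label of $v$ to the label of $u$. The Unique Games Conjecture states that for all small $\epsilon,\epsilon'>0$ there is an $n$ for which it is NP-hard to distinguish two cases: some labelling satisfies at least a $1-\epsilon$ fraction of the edges, or none satisfies more than an $\epsilon'$ fraction.

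Fix $r\in\{3,4\}$ and a large $k$. Put
$$\sigma^2=1-\frac2r-\frac2{r(k-1)},\qquad\Sigma=(1-\sigma^2)I+\sigma^2J\in\mathbb R^{r\times r},\qquad2b=1-\frac1{1+(r-1)\sigma^2}.$$
Then $(I-\Sigma^{-1})\mathbf 1=2b\mathbf 1$. Define $N,m_0>0$ by
$$N^r=k^{r-2}=(\det\Sigma)^{-1/2}e^{rbm_0^2}.$$
As $\Sigma=\Sigma_r+O(1/k)$, we have $rb=\frac35(r-2)+O(1/k)$. By (15), $m_0^2=A_r+O(k^{-1}\ln k)$.

**A function on the line.** Let $Z$ be standard normal, let $U\phi(x)=\mathbb E\,\phi(\sigma x+\sqrt{1-\sigma^2}Z)$, and put $r'=r/(r-1)$ and $t(x)=2bm_0(x-m_0)$. We construct a continuous $\phi\ge0$ of at most exponential growth such that
$$\|\phi(Z)\|_{r'}\le1+k^{-1/8},\qquad U\phi(x)\ge N(1+t(x))\quad\text{for all }x\in\mathbb R.\tag{21}$$

Let $K(x,y)$ be the joint density of two standard normal variables with correlation $\sigma$, divided by the product of their densities. Then $U\phi(x)=\mathbb E[K(x,Z)\phi(Z)]$. Moreover
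$$\mathbb E\prod_{i=1}^rK(x_i,Z)=(\det\Sigma)^{-1/2}\exp\big(\tfrac12x^\top(I-\Sigma^{-1})x\big)\qquad(x\in\mathbb R^r),\tag{22}$$
since both sides are the density of $N(0,\Sigma)$ relative to $N(0,I)$. Define
$$\phi_0(y)=\big(K(m_0,y)/N\big)^{r-1},\qquad\phi_1(y)=e^{ay-r'a^2/2},\quad\text{where }a=2bm_0/\sigma.$$
Both have $r'$-norm 1; for $\phi_0$ this is (22) at $m_0\mathbf 1$.

Write $t=t(x)$. Apply (22) at $(x,m_0,\dots,m_0)$, and use $(\Sigma^{-1})_{11}\le2$ and $8b^2\ge\frac14$. This gives
$$U\phi_0(x)\ge Ne^{t-(x-m_0)^2/2}\ge Ne^{t-4t^2/m_0^2}.$$
Since $r'-1+\sigma^2=\sigma^2/(2b)$, direct integration gives
$$U\phi_1(x)=e^{bm_0^2+t}=N(\det\Sigma)^{1/(2r)}e^t.$$

Take $\phi=\phi_0+k^{-1/8}\phi_1$. The first part of (21) is the triangle inequality. The second part is trivial for $t\le-1$. For $-1<t\le m_0^2/10$ the term $\phi_0$ suffices, because
$$t-\ln(1+t)\ge\frac{t^2}{2(1+|t|)}\ge\frac{4t^2}{m_0^2}.$$
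For $t>m_0^2/10=\frac16\ln k+O(1)$ the term $k^{-1/8}\phi_1$ suffices, because $e^t/(1+t)\ge k^{1/7}$. This proves (21).

We also need the inequality
$$\max(1+t(m),0)^r\ge1+rb(m^2-m_0^2)\qquad\text{for }m\ge0.\tag{23}$$
With $t=t(m)$, the right side equals $1+rt+rt^2/(4bm_0^2)$. For $t\ge-1$ we use $(1+t)^r\ge1+rt+t^2$. For $t<-1$ the right side is at most $1+rt/2<0$, since $m+m_0\ge m_0$.

**The test.** Let $\nu_2$ be uniform on pairs of distinct colours. To sample $\nu_r$, draw two distinct colours, put the first in one random position out of $r$, and put the second in all the other positions.

For $f:[k]^n\to[0,1]$ and $q\in\{2,r\}$, let $\Lambda_q(f)=\mathbb E\prod_{i=1}^qf(x^{(i)})$, where the tuples $(x^{(1)}_j,\dots,x^{(q)}_j)$, $j\in[n]$, are independent samples of $\nu_q$. Put $\Theta=1-5k^{-1/8}$, and define $p$, $\theta$ and $\Lambda$ by
$$p\,\Theta\,rb=\frac{1-p}{k-1},\qquad\theta=(1-p)\Big(1-\frac{m_0^2}{k-1}\Big)+p\Theta,\qquad\Lambda=(1-p)\Lambda_2+p\Lambda_r.$$
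Then $p=O(1/k)$, $\frac12\le\theta\le1-p$, and
$$\theta=1-\frac{A_r}k+O(k^{-9/8}).\tag{24}$$

Norms on $[k]^n$ refer to the uniform measure. The noise operator $T_\rho$ keeps each coordinate with probability $\rho$ and resamples it otherwise. Let $E_j$ average over coordinate $j$, let $D_j=I-E_j$, and let $f=\sum_Sf_S$ be the Efron–Stein decomposition. We use the general hypercontractivity theorem (O'Donnell, 2014, Chapter 10): for $q>2$ and $0\le\rho\le(q-1)^{-1/2}k^{1/q-1/2}$, every $F:[k]^n\to\mathbb R$ satisfies $\|T_\rho F\|_q\le\|F\|_2$.

Put $\epsilon=k^{-3}$. For $g:[k]^n\to[0,1]$ define $\mathrm{Inf}_j(g)=\|D_jT_{1-\epsilon}g\|_2^2$. Then
$$\sum_j\mathrm{Inf}_j(g)=\sum_S|S|(1-\epsilon)^{2|S|}\|g_S\|_2^2\le1/\epsilon.$$
Suppose that $\mathrm{Inf}_j(g)\le\tau$ for all $j$. Let $f=T_{(1-\epsilon)^2}g$ and $\mu=\mathbb Ef$. We will show that
$$\Lambda(f)\ge\theta\Big(\frac{2\mu}k-\frac1{k^2}\Big)-\frac\mu{(k-1)^3}-o(1).\tag{25}$$
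Here and below, $o(1)$ tends to zero as $\tau\to0$ with $k$ fixed, uniformly in $n$ and $g$.

**Replacing the distribution $\nu_r$.** Let $\nu_r'$ be the law of $r$ independent noisy copies of one uniform colour, each kept with probability $\sigma$ and otherwise resampled. Both $\nu_r$ and $\nu'_r$ are invariant under permutations of the colours. In both, two given positions agree with probability $1-\frac2r=\sigma^2+(1-\sigma^2)/k$. So they have the same marginals on pairs.

Replace $\nu_r$ by $\nu_r'$ one coordinate at a time. At coordinate $j$, expand each factor as $E_jf+D_jf$. Terms with at most two factors $D_jf$ do not change. There are at most five other terms, and by Hölder's inequality each is at most $\|D_jf\|_3^3$ in absolute value. Thus
$$\big|\Lambda_r(f)-\|T_\sigma f\|_r^r\big|\le10\sum_j\|D_jf\|_3^3.$$
Choose $q\in(2,3]$, depending only on $k$, so that hypercontractivity applies with $\rho=1-\epsilon$. As $|D_jf|\le1$, we have $\|D_jf\|_3^3\le\|D_jf\|_q^q\le\mathrm{Inf}_j(g)^{q/2}$. The sum over $j$ is at most $\tau^{q/2-1}/\epsilon$. Hence
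$$\Lambda_r(f)=\|T_\sigma f\|_r^r+o(1).\tag{26}$$

**The linear part.** Let $W=\sum_j\|f_{\{j\}}\|_2^2$, and put $m=\sqrt W/\mu$ when $\mu>0$. The non-trivial eigenvalue of $\nu_2$ is $-1/(k-1)$, so
$$\Lambda_2(f)\ge\mu^2-\frac W{k-1}-\frac\mu{(k-1)^3}.\tag{27}$$

Suppose that $W>k^{-2}$. Put $\ell_j=f_{\{j\}}/\sqrt W$ and $\ell=\sum_j\ell_j$. The $\ell_j$ are independent and centered, and
$$\mathbb E\ell^2=1,\qquad\mathbb E[f\ell]=\mu m,\qquad\|\ell_j\|_\infty^2\le k\,\mathbb E\ell_j^2\le k^3\tau.$$
For small $\tau$ we have $\mathbb E\ell^4\le3+k^3\tau\le4$. Hölder's inequality then gives
$$W=\mathbb E[f\ell]^2\le2\mu^{3/2}.\tag{28}$$

Let $x$ be uniform and let $y$ be a $\rho$-noisy copy of $x$. By Lindeberg's central limit theorem, as $\tau\to0$ the pair $(\ell(x),\ell(y))$ tends in law to a standard normal pair with correlation $\rho$. Since $\sum_j\|\ell_j\|_\infty^2\le k$, Hoeffding's lemma bounds each exponential moment of $\ell$ uniformly. So expectations of continuous functions of at most exponential growth converge as well.

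In particular $\|\phi\circ\ell\|_{r'}=\|\phi(Z)\|_{r'}+o(1)$. Taking $\rho=\sigma^2$, $\sigma$ and $1$ in turn, the three quantities
$$\|T_\sigma(\phi\circ\ell)\|_2^2,\qquad\mathbb E\big[T_\sigma(\phi\circ\ell)\cdot(U\phi)\circ\ell\big],\qquad\|(U\phi)\circ\ell\|_2^2$$
all tend to $\|U\phi(Z)\|_2^2$. Therefore $\|T_\sigma(\phi\circ\ell)-(U\phi)\circ\ell\|_2=o(1)$. By Hölder's inequality, the self-adjointness of $T_\sigma$ and (21),
$$\|T_\sigma f\|_r\,\|\phi\circ\ell\|_{r'}\ge\mathbb E\big[f\cdot(U\phi)\circ\ell\big]-o(1)\ge\mu N(1+t(m))-o(1).$$
Together with (26) and $N^r=k^{r-2}$, this gives
$$\Lambda_r(f)\ge\frac{\mu^2(k\mu)^{r-2}}{(1+k^{-1/8})^r}\max(1+t(m),0)^r-o(1)\qquad\text{if }W>k^{-2}.\tag{29}$$

We now prove (25) in two cases.

- Suppose that $|k\mu-1|<k^{-1/5}$. Then
$$\Lambda_r(f)\ge\Theta\mu^2\big(1+rb(m^2-m_0^2)\big)-o(1).$$
For $W>k^{-2}$ this follows from (29) and (23). For $W\le k^{-2}$ we have $m^2\le2$, and the right side is negative. Combine this bound with (27). The terms in $m^2$ cancel by the choice of $p$, which leaves $\Lambda(f)\ge\theta\mu^2-\mu/(k-1)^3-o(1)$. Since $\mu^2\ge2\mu/k-1/k^2$, (25) follows.

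- Suppose that $|k\mu-1|\ge k^{-1/5}$, and put $Q=\max(k\mu,1)^2$. Then $(\mu-1/k)^2\ge\frac14Qk^{-12/5}$. By (28), $W\le\max(k^{-2},2\mu^{3/2})\le2Qk^{-3/2}$. So $W/(k-1)\le\theta(\mu-1/k)^2$ for large $k$. Now (27), $\Lambda_r\ge0$ and $\theta\le1-p$ give (25).

Let $g_1,\dots,g_k:[k]^n\to[0,1]$ have sum 1. Adding (25) over these functions shows that there is $\tau=\tau(k)>0$ such that
$$\max_{i,j}\mathrm{Inf}_j(g_i)\le\tau\quad\Longrightarrow\quad\sum_{i=1}^k\Lambda\big(T_{(1-\epsilon)^2}g_i\big)\ge\frac\theta k-2k^{-3}.\tag{30}$$

**The reduction.** Take a unique game with parameters $\epsilon$ and $\epsilon'<\epsilon^2\tau^2/(4k)$. The hypergraph has a vertex $(v,x)$ for every right vertex $v$ of the game and every $x\in[k]^n$. The weight of a hyperedge is the probability that the following experiment produces it.

1. Choose a left vertex $u$ with probability proportional to its degree. Let $q=r$ with probability $p$, and $q=2$ otherwise.
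2. Choose $q$ independent random edges $(u,v_i)$ at $u$, with permutations $\pi_i$.
3. Draw $x^{(1)},\dots,x^{(q)}$ as in the definition of $\Lambda_q$. Apply noise with parameter $(1-\epsilon)^2$ independently to each, obtaining $y^{(1)},\dots,y^{(q)}$.
4. Output the set $\{(v_i,y^{(i)}\circ\pi_i):1\le i\le q\}$.

Sets of size one are never cut and may be deleted. Rounding $p$ to a nearby rational number changes all cut weights by $O(k^{-3})$. The hypergraph has rank at most $r$ and, for fixed $k$, polynomial size.

Suppose that a labelling satisfies a $1-\epsilon$ fraction of the edges. Colour $(v,x)$ by the coordinate of $x$ at the label of $v$. The sampled hyperedge is cut if all $q$ edges are satisfied and the noise spares the coordinate at the label of $u$ in all $q$ strings. So the cut has weight at least $1-12\epsilon$.

Suppose instead that no labelling satisfies more than an $\epsilon'$ fraction. Fix any colouring. Let $g_{v,i}(x)$ indicate that $(v,x)$ has colour $i$. Let $g_{u,i}(x)$ be the average of $g_{v,i}(x\circ\pi)$ over the edges at $u$. Given $u$, the sampled hyperedge is uncut with probability $\sum_i\Lambda(T_{(1-\epsilon)^2}g_{u,i})$.

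Call $u$ *influential* if $\mathrm{Inf}_j(g_{u,i})>\tau$ for some $i,j$, and in that case label $u$ by $j$. By convexity, at least a $\tau/2$ fraction of the edges at $u$ then have $\mathrm{Inf}_{\pi^{-1}(j)}(g_{v,i})\ge\tau/2$. For each $v$, at most $2k/(\epsilon\tau)$ coordinates have influence at least $\tau/2$ on some $g_{v,i}$. Label $v$ by a random one of them, if there is any.

If influential vertices had probability more than $\epsilon$, this labelling would satisfy in expectation at least an $\epsilon^2\tau^2/(4k)$ fraction of the edges, a contradiction. By (30) and (24), every colouring therefore cuts weight at most
$$1-\frac\theta k+3k^{-3}=1-\frac1k+\frac{A_r}{k^2}+O(k^{-17/8}).$$

Finally, add $k$ isolated vertices and make them the terminals. Every colouring extends to a solution of the same weight that is feasible for all three problems. Comparing the two cases gives the following bound, which matches Theorem 2.

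**THEOREM 3.** *Assume the Unique Games Conjecture, and let $r\in\{3,4\}$. There is an absolute constant $C$ such that, for every sufficiently large fixed $k$, it is NP-hard to approximate each of the max k-cut, max multiway cut and max Steiner k-cut problems on hypergraphs of rank at most $r$ with ratio*
$$1-\frac1k+\frac{A_r}{k^2}+Ck^{-17/8}.$$
*In particular, no randomized polynomial time algorithm attains this expected ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
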